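\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bH}{\overline{\mathsf{H}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\itr}{\mathsf{int}\,}

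\begin{document}

\title{A Hopf formula for order-convex data on convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function on a convex cone is order-convex if its increments along the cone are nondecreasing. Such a function need not be convex. We consider the equation $\partial_tf=\sH(\nabla f)$ on a cone, with a Lipschitz initial condition and a $C^1$ nonlinearity that are both nondecreasing and order-convex. We show that the viscosity solution is given by a Hopf formula in which the monotone conjugate is taken over a translate of the cone. For a $C^1$ initial condition, the solution is the largest critical value of the Hopf functional. This holds on every closed pointed cone with nonempty interior in finite dimensions. In Hilbert spaces, it holds under a finite-rank approximation property of the cone, if the slopes of the initial condition lie in a compact set. In finite dimensions, the solution is also the only Lipschitz almost everywhere solution that is nondecreasing and order-convex in space.
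\end{abstract}

\maketitle

\section{Introduction}

The classical Hopf formula \cite{hopf,bardi-evans,lions-rochet} represents the viscosity solution of
\begin{align}\label{eq:HJ}
    \partial_t f-\sH(\nabla f)=0,\qquad f(0,\cdot)=\psi,
\end{align}
when $\psi$ is convex. If the space variable ranges over a cone $\C$ with dual cone $\C^\vee$ and the data are nondecreasing, the formula reads
\begin{align}\label{eq:hopf}
    f(t,x)=\sup_{p\in\C^\vee}\inf_{q\in\C}J_{t,x}(p,q),\qquad
    J_{t,x}(p,q)=\psi(q)+\la p,x-q\ra+t\sH(p).
\end{align}
The infimum computes the monotone conjugate $\psi^*(p)=\sup_{q\in\C}\{\la p,q\ra-\psi(q)\}$, so \eqref{eq:hopf} returns $\psi^{**}$ at time zero. This is the reason why Chen and Xia \cite{CX-FM} studied the Fenchel--Moreau identity $\psi=\psi^{**}$ on cones in Hilbert spaces. It also shows that \eqref{eq:hopf} cannot hold unless $\psi$ is convex. The other classical representation, the Hopf--Lax formula, requires $\sH$ to be convex.

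\smallskip

For the equations that come from statistical inference, both kinds of convexity can fail \cite{CX-tensor,kireeva-mourrat}. One may still hope that $f(t,x)$ is a critical value of $J_{t,x}$, that is, a value carried by a characteristic line. This is not true for general data; see the discussion in \cite[Section~3.5]{DM-book}. Even when it is true, one needs a rule for choosing the critical point, a difficulty emphasized in \cite{DM-critical}.

\smallskip

A different property is typical of these models. An observation is worth less when more is already known, which leads to inequalities of the form
\begin{align}\label{eq:order_convex}
    u(x+a+b)-u(x+a)-u(x+b)+u(x)\geq0,\qquad\forall x,a,b\in\C.
\end{align}
We call such a function $u$ \textit{order-convex}. An example is $x_1x_2$ on $[0,\infty)^2$. One is thus led to ask whether the order alone can do the work of convexity.

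In Theorem~\ref{th:main}, we show that it can. Let $\psi$ be Lipschitz, let $\sH$ be $C^1$, and let both be nondecreasing and order-convex. Then
\begin{align}\label{eq:main}
    f(t,x)=\sup_{p\in\C^\vee}\ \inf_{q\in x+t\nabla\sH(p)+\C}J_{t,x}(p,q).
\end{align}
In other words, the apex of the cone in \eqref{eq:hopf} is moved to the foot of the characteristic with slope $p$. If $\psi$ is $C^1$, then $f(t,x)$ is the largest critical value of $J_{t,x}$. In finite dimensions, $\C$ can be any closed pointed cone with nonempty interior, with no condition on its faces. In a Hilbert space, the interior may be empty. There, we assume that $\C$ is preserved by finite-rank orthogonal projections tending to the identity, and that the slopes of $\psi$ lie in a compact set.

Two finite-dimensional results complete the picture. By Theorem~\ref{th:weak}, the function \eqref{eq:main} is the only Lipschitz almost everywhere solution that is nondecreasing and order-convex in $x$. By Proposition~\ref{prop:sharp}, in dimension at least two, a nondecreasing $C^2$ nonlinearity propagates order-convexity only if it is order-convex itself.

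\smallskip

The main step of the proof is to show that, for suitably perturbed data, the critical points with the largest value are totally ordered. Since $\sH$ satisfies Jensen's inequality on totally ordered sets, every shock is then admissible. The cone need not be a lattice, so two critical points cannot be compared through their maximum and minimum. We instead blow up the solution at a first point where the ordering fails, and exclude the limit by a connectedness argument.

\smallskip

Let us comment on related works. The notion of viscosity solution on a cone is taken from \cite{CX-cones,CX-spin}, where the two classical formulas are proved under convexity. Recent results on nonconvex spin glasses, such as \cite{CM-spherical,CHI}, reach a Hopf formula by uncovering convexity in the model. Formulas for data that split into convex and concave parts are studied in \cite{bardi-faggian}. A bilinear nonlinearity with initial condition $\psi_1(x_1)+\psi_2(x_2)$, where $\psi_1$ is convex, is treated in \cite{CM-perceptron}.

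Weak solutions on positive semidefinite matrices appear in \cite{mourrat,CX-tensor}. In \cite{CX-tensor}, they are defined through convexity and the sign of $\nabla\cdot(\nabla\sH(\nabla f))$, and uniqueness is proved under an extra assumption on $\sH$. Our notion is different, and Theorem~\ref{th:weak} covers all the nonlinearities of that paper. It is a counterpart of the selection principle for convex solutions in \cite{CMX}. The closest order-theoretic work is that of Lions and Seeger \cite{lions-seeger}. For the coordinatewise order, they construct minimal and maximal solutions of transport systems like the one satisfied by $\nabla f$, and show that these can differ.

For the coordinatewise order, functions satisfying \eqref{eq:order_convex} are known as ultramodular or directionally convex \cite{MM}. We borrow three ideas. The monotonicity of a potential along a monotone iteration is familiar from coding theory \cite{YJNP}. The use of the convex hull of the active gradients to test an envelope of classical solutions is as in \cite{bernard}. The averaged gradient in \eqref{eq:AS} is the diagonal formula of Aumann and Shapley \cite{AS}.

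\smallskip

Section~\ref{s:def} contains the definitions and the statements. Section~\ref{s:prelim} treats perturbed data and contains the ordering argument. The two theorems are proved in Section~\ref{s:proof}, and Section~\ref{s:examples} gives examples.

\section{Definitions and main results}\label{s:def}

Throughout, $\cH\neq\{0\}$ is a real Hilbert space, and $\R_+=[0,\infty)$.

\subsection{Definitions related to cones}

We always assume that $\C\subset\cH$ is a closed convex cone, that $\C\cap(-\C)=\{0\}$, and that the span of $\C$ is dense. Its dual cone
\begin{align*}
    \C^\vee=\{p\in\cH:\ \la p,x\ra\geq0,\ \forall x\in\C\}
\end{align*}
has the same three properties. In finite dimensions, both cones have nonempty interior.

Points are ordered by $\C$, slopes (denoted by $p$ or $\pi$) by $\C^\vee$, and space-time points by $\R_+\times\C$. In each case, we write $a\preceq b$ if $b-a$ lies in the relevant cone, and $a\ll b$ if it lies in its interior. We set $[a,b]=\{c:a\preceq c\preceq b\}$. Two elements are \textit{comparable} if $a\preceq b$ or $b\preceq a$. A \textit{chain} is a set of pairwise comparable elements.

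\begin{Def}\label{def:admissible}
The cone $\C$ is \textit{admissible} if there are finite-rank orthogonal projections $\sP_k$ such that $\sP_k\C\subset\C$ for every $k$, and $\sP_kx\to x$ for every $x\in\cH$.
\end{Def}

In finite dimensions, $\C$ is always admissible, since $\sP_k$ can be the identity.

\subsection{Definitions related to functions}

We denote by $\U(\C)$ the set of continuous functions $u:\C\to\R$ that are nondecreasing for $\preceq$ and satisfy \eqref{eq:order_convex}. The set $\U(\C^\vee)$ is defined in the same way. A function on a subset of a cone is order-convex if \eqref{eq:order_convex} holds whenever the four points lie in that subset. Taking $a=b$ shows that every $u\in\U(\C)$ is convex on segments with comparable endpoints.

We say that $u$ is $C^1$ if there is a continuous map $\nabla u:\C\to\cH$ whose integral along each segment is the increment of $u$. In this case, $u\in\U(\C)$ if and only if $\nabla u$ is an order-preserving map from $\C$ to $\C^\vee$, and then
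\begin{align}\label{eq:tangent}
    u(y)\geq u(x)+\la\nabla u(x),y-x\ra\quad\text{for comparable $x,y$}.
\end{align}

Given a nonempty compact convex set $K\subset\C^\vee$, we say that $u$ \textit{has slopes in} $K$ if
\begin{align*}
    u(y)-u(x)\leq\max_{p\in K}\la p,y-x\ra,\qquad\forall x,y\in\C.
\end{align*}
In finite dimensions, every nondecreasing $L$-Lipschitz function has slopes in the set $\{p\in\C^\vee:|p|\leq L\}$. In general, such a $K$ exists if $u$ is nondecreasing and $C^1$, and $\nabla u(\C)$ is relatively compact.

\subsection{Definitions related to equations}

Let $\sH:\C^\vee\to\R$ be nondecreasing and $C^1$, and let $\psi$ have slopes in $K$. A \textit{regularization} of $\sH$ is a Lipschitz function $\bH:\cH\to\R$ that is nondecreasing for the order of $\C^\vee$ and equals $\sH$ on $K$. One example is
\begin{align*}
    \bH(p)=\max_{p'\in K}\big\{\sH(p')-\Lambda\,\mathsf{dist}(p-p',\C^\vee)\big\},\qquad\Lambda=\max_K|\nabla\sH|.
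\end{align*}
Indeed, for $p,p'\in K$, we have $\sH(p')-\sH(p)=\la\xi,p'-p\ra$ for some $\xi\in\C$ with $|\xi|\leq\Lambda$, and this is at most $\Lambda\,\mathsf{dist}(p-p',\C^\vee)$.

A continuous $u:\R_+\times\C\to\R$ is a \textit{subsolution} if $\partial_t\phi\leq\bH(\nabla\phi)$ at every local maximum of $u-\phi$ relative to $(0,\infty)\times\C$, for every $C^1$ function $\phi$. A \textit{supersolution} satisfies the reverse inequality at local minima. A \textit{viscosity solution} of \eqref{eq:HJ} is a Lipschitz function that is both and equals $\psi$ at time zero. At interior points, and for functions with slopes in $K$, this is the usual definition with $\sH$ in place of $\bH$.

\subsection{Main results}

\begin{Th}\label{th:main}
Let $\C$ be admissible, let $\sH\in\U(\C^\vee)$ be $C^1$, and let $\psi\in\U(\C)$ have slopes in a compact convex set $K\subset\C^\vee$. Define $f$ by \eqref{eq:main}.
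\begin{enumerate}[label={\rm(\arabic*)}]
\item For every regularization of $\sH$, the function $f$ is the unique viscosity solution of \eqref{eq:HJ}.
\item The function $f$ is order-convex on $\R_+\times\C$, and each $f(t,\cdot)$ has slopes in $K$.
\item If $\psi$ is $C^1$, then for every $(t,x)\in\R_+\times\C$,
\begin{align*}
    f(t,x)=\max\big\{J_{t,x}(p,q):\ p=\nabla\psi(q),\ q=x+t\nabla\sH(p)\big\}.
\end{align*}
\end{enumerate}
\end{Th}

In finite dimensions, $f$ can be recognized without test functions.

\begin{Th}\label{th:weak}
Let $\cH$ be finite-dimensional, let $\sH\in\U(\C^\vee)$ be $C^1$, and let $\psi\in\U(\C)$ be Lipschitz. Then \eqref{eq:main} is the only Lipschitz function $u:\R_+\times\C\to\R$ such that $u(0,\cdot)=\psi$, $u(t,\cdot)\in\U(\C)$ for every $t$, and $\partial_tu=\sH(\nabla u)$ almost everywhere.
\end{Th}

The following consequence is in the form suited to free energies.

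\begin{Cor}\label{cor:limit}
In the setting of Theorem~\ref{th:weak}, let $F_N:\R_+\times\C\to\R$ be uniformly Lipschitz, with $F_N(t,\cdot)\in\U(\C)$ for every $t$. Suppose that $F_N(0,\cdot)\to\psi$ pointwise, and that $\partial_tF_N-\sH(\nabla F_N)\to0$ as distributions on $(0,\infty)\times\itr\C$. Then $F_N$ converges locally uniformly to \eqref{eq:main}.
\end{Cor}

Lastly, the assumption on $\sH$ is exactly what is needed to propagate order-convexity.

\begin{Prop}\label{prop:sharp}
Let $2\leq\dim\cH<\infty$, and let $\sH:\C^\vee\to\R$ be nondecreasing and $C^2$. Suppose that, for every Lipschitz $\psi\in\U(\C)$, equation \eqref{eq:HJ} has a viscosity solution that is order-convex in $x$ at all times. Then $\sH$ is order-convex.
\end{Prop}

\section{Preliminaries}\label{s:prelim}

After collecting basic tools and proving Proposition~\ref{prop:sharp}, we establish a local version of Theorem~\ref{th:main} for nondegenerate data. Its setting is the following.

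Let $\cH$ be finite-dimensional. Fix $\bar q,\bar\xi\in\itr\C$ and $\bar p\in\itr\C^\vee$, and set
\begin{align*}
    \Omega=\itr[0,\bar\xi],\qquad Q=\{(t,x)\in\R_+\times\C:\ x+t\bar\xi\ll\bar q\}.
\end{align*}
Let $\psi$ and $\sH$ be smooth functions on $\cH$. For $z=(t,x)\in Q$ and $q\in[0,\bar q]$, put
\begin{align*}
    T_zq=x+t\nabla\sH(\nabla\psi(q)),\qquad j_z(q)=J_{t,x}(\nabla\psi(q),q).
\end{align*}
We assume that:
\begin{enumerate}[label={\rm(P\arabic*)}]
\item\label{P1} $\nabla\psi([0,\bar q])\subset[0,\bar p]$ and $\nabla\sH([0,\bar p])\subset\Omega$;
\item\label{P2} for some $c>0$, we have $\la\nabla^2\psi\,a,b\ra\geq2c|a||b|$ on $[0,\bar q]$ for all $a,b\in\C$, and $\la\nabla^2\sH\,a,b\ra\geq2c|a||b|$ on $[0,\bar p]$ for all $a,b\in\C^\vee$;
\item\label{P3} for every $z\in Q$, the map $T_z$ has finitely many fixed points in $[0,\bar q]$.
\end{enumerate}
Then $T_z$ is an order-preserving map of the compact set $[0,\bar q]$ into itself, and iterating it from $0$ produces a fixed point. Let $g(z)$ be the largest value of $j_z$ at a fixed point. We call the fixed points attaining it the \textit{maximizers} at $z$, and write
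\begin{align*}
    \M(z)=\{\nabla\psi(q):\ q\text{ is a maximizer at }z\},\qquad\hat p=(\sH(p),p).
\end{align*}

\begin{Prop}\label{prop:chain}
Under \ref{P1}--\ref{P3}, the set $\M(z)$ is a chain for every $z\in Q$. The function $g$ is locally Lipschitz and order-convex on $Q$. As $z'\to z$ in $Q$,
\begin{align}\label{eq:expansion}
    g(z')=g(z)+\max_{p\in\M(z)}\la\hat p,z'-z\ra+o(|z'-z|).
\end{align}
\end{Prop}

\subsection{Basic results}

\begin{Lemma}\label{l:jensen}
Let $\sH$ be defined on a convex subset of $\C^\vee$ and be convex on segments with comparable endpoints. If $p_1\preceq\dots\preceq p_n$ and $\lambda$ is a probability vector, then
\begin{align*}
    \sH\Big(\sum_i\lambda_ip_i\Big)\leq\sum_i\lambda_i\sH(p_i).
\end{align*}
The inequality is strict if $\sH$ is strictly convex on those segments and $\lambda$ charges two distinct points.
\end{Lemma}

\begin{proof}
Discard the points of zero weight. Replacing $p_1,p_2$ by their weighted mean gives a shorter chain with the same barycenter, and does not increase the right-hand side. In the strict case, it decreases it when $p_1\neq p_2$. We conclude by induction.
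\end{proof}

The next lemma is standard, and $\cH$ may be infinite-dimensional in it. We speak of an $\eps$-subsolution or an $\eps$-supersolution if the defining inequality holds up to an error $\eps$.

\begin{Lemma}\label{l:visc}
Fix a regularization $\bH$.
\begin{enumerate}[label={\rm(\arabic*)}]
\item\label{i:classical} If $u$ is $C^1$ and $\partial_tu\leq\bH(\nabla u)+\eps$, then $u$ is an $\eps$-subsolution.
\item\label{i:stable} Let $u_k$ be $\eps_k$-subsolutions on $\{t<k,\ |x|<k\}$, with $\eps_k\to0$. If $u_k\to u$ uniformly on bounded sets, then $u$ is a subsolution.
\item\label{i:comparison} If $u$ is a Lipschitz subsolution, $w$ is a Lipschitz supersolution, and $u(0,\cdot)\leq w(0,\cdot)$, then $u\leq w$.
\end{enumerate}
The analogues of \ref{i:classical} and \ref{i:stable} hold for supersolutions.
\end{Lemma}

\begin{proof}
At a local maximum of $u-\phi$, we have $\partial_tu=\partial_t\phi$ and $\nabla u\preceq\nabla\phi$. This gives \ref{i:classical}.

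For the rest, we use the Borwein--Preiss principle \cite{BP}. Let $\Phi\not\equiv-\infty$ be upper semicontinuous and bounded above on a closed subset of a Hilbert space, and let $\eta>0$. Then there is a $C^1$ function $\theta$ such that $\Phi-\theta$ has a maximum at a point where $\Phi\geq\sup\Phi-\eta$ and $|\nabla\theta|\leq\eta$.

For \ref{i:stable}, let $u-\phi$ have a local maximum at $z$. Apply the principle with $\eta=1/k$ to $u_k-\phi-|\cdot-z|^2$ on a small closed neighborhood of $z$. The resulting points converge to $z$, and we pass to the limit in the inequalities at these points.

For \ref{i:comparison}, suppose that $u(t_1,x_1)>w(t_1,x_1)$, and take $T>t_1$. Set
\begin{align*}
    \Phi=u(t,x)-w(s,y)-\frac{(t-s)^2+|x-y|^2}{2\eps}-\frac{\delta}{T-t}-\beta\sqrt{1+|x|^2}
\end{align*}
for $t<T$, and $\Phi=-\infty$ otherwise. Choose $\delta,\beta>0$ so that $\Phi(t_1,x_1,t_1,x_1)>0$ and $\beta\|\bH\|_{\rm Lip}<\delta/T^2$. By the Lipschitz bounds, $\Phi$ is bounded above, and $\Phi\leq O(\eps)$ when $t=0$ or $s=0$. Hence, for small $\eps$ and $\eta$, the principle gives a point with $t,s>0$. Subtracting the two viscosity inequalities there yields $\delta/T^2\leq\beta\|\bH\|_{\rm Lip}+O(\eta)$, which is false for small $\eta$.
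\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Fix $p\in\itr\C^\vee$ and set $B=\nabla^2\sH(p)$. By Straszewicz's theorem, the exposed rays of $\C^\vee$ generate a dense subcone, and in particular there are at least two of them. It thus suffices to show that $\la Ba,b\ra\geq0$ and $\la Ba,a\ra\geq0$ when $a,b$ span distinct exposed rays. Choose exposing vectors $a',b'\in\C$ with
\begin{align*}
    \la a,a'\ra=\la b,b'\ra=0,\qquad\la a,b'\ra=\la b,a'\ra=1.
\end{align*}

Fix $x_0\in\itr\C$, and set $\alpha(x)=(1-\la a,x-x_0\ra)_+$ and $\beta(x)=(1-\la b,x-x_0\ra)_+$. On $\C$, these functions are bounded, Lipschitz, nonnegative, nonincreasing and order-convex. Products inherit these properties. Let $\chi$ be either $(\alpha^2+\beta^2)/2$ or $\alpha\beta$. Near $x_0$, it is quadratic with Hessian $A=a\otimes a+b\otimes b$ or $A=a\otimes b+b\otimes a$, respectively. For small $\eps>0$, the Lipschitz function
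\begin{align*}
    \psi(x)=\la p-\eps\nabla\chi(x_0),x\ra+\eps\chi(x)
\end{align*}
belongs to $\U(\C)$, and $\nabla\psi(x_0)=p$.

By the finite speed of propagation \cite{CL}, the viscosity solution agrees near $(0,x_0)$ with the classical solution given by characteristics. Therefore,
\begin{align*}
    \nabla^2f(t,x_0-t\nabla\sH(p))=\eps A(I-t\eps BA)^{-1}=\eps A+t\eps^2ABA+O(t^2).
\end{align*}
This bilinear form is nonnegative on $\C\times\C$. For the first choice of $\chi$, its value at $(a',b')$ is $t\eps^2\la Ba,b\ra+O(t^2)$. For the second, its value at $(a',a')$ is $t\eps^2\la Ba,a\ra+O(t^2)$. Both inequalities follow.\qed

\subsection{Proof of Proposition~\ref{prop:chain}}

By \ref{P2}, $\sH$ is strictly convex on segments of $[0,\bar p]$ with comparable endpoints. Moreover, $\nabla\psi$ and $\nabla\sH$ send distinct ordered points to points ordered by $\ll$. Two fixed points of $T_z$ are comparable if and only if their images under $\nabla\psi$ are. Below, $p,p',p_n,\dots$ stand for the images of $q,q',q_n,\dots$ under $\nabla\psi$ whenever the latter points have been introduced.

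\subsubsection{Monotone iteration}

Suppose that $q$ is comparable with $q'=T_zq$. Using $x-q'=-t\nabla\sH(p)$, we compute
\begin{align*}
    j_z(q')-j_z(q)=\big[\psi(q')-\psi(q)-\la p,q'-q\ra\big]+t\big[\sH(p')-\sH(p)-\la\nabla\sH(p),p'-p\ra\big].
\end{align*}
By \ref{P2}, this is at least $c|q'-q|^2$. The iterates $T_z^nq$ are monotone, so they converge to a fixed point $T_z^\infty q$, and
\begin{align}\label{eq:gain}
    j_z(q)+c\sum_{n\geq0}|T_z^{n+1}q-T_z^nq|^2\leq j_z(T_z^\infty q)\leq g(z).
\end{align}
The point $T_zq$ is nondecreasing in $z$. Hence \eqref{eq:gain} can be applied at $z'$ to any fixed point of $T_z$, provided that $z'$ and $z$ are comparable. Since $j_{z'}(q)=j_z(q)+\la\hat p,z'-z\ra$, we obtain
\begin{align}\label{eq:subgradient}
    g(z')\geq g(z)+\la\hat p,z'-z\ra\quad\text{for comparable $z,z'$ and $p\in\M(z)$}.
\end{align}

Now let $z,z'$ be arbitrary points near a given point of $Q$. Fix $\mathbf e$ such that the closed unit ball around $\mathbf e$ lies in $\R_+\times\C$. Then $z''=z+|z'-z|\mathbf e$ belongs to $Q$ and lies above $z$ and $z'$. Let $q$ be a maximizer at $z$, and set $q''=T_{z''}^\infty q$. Applying \eqref{eq:gain} at $z''$ to $q$, and then at $z'$ to $q''$, gives
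\begin{align}\label{eq:two_step}
    g(z')\geq g(z)+\la\hat p,z'-z\ra+\la\hat p''-\hat p,z'-z''\ra.
\end{align}
Since $|z'-z''|\leq(1+|\mathbf e|)|z'-z|$, the function $g$ is locally Lipschitz. In particular, limits of maximizers are maximizers.

\begin{Lemma}\label{l:stay}
Let $z_n,z_n'\to z$ in $Q$, with $z_n$ and $z_n'$ comparable. If $q_n$ is a maximizer at $z_n$ and $q_n\to q$, then $T^\infty_{z_n'}q_n\to q$.
\end{Lemma}

\begin{proof}
We have $g(z_n')-j_{z_n'}(q_n)\to0$. By \eqref{eq:gain}, the longest step in the iteration of $T_{z'_n}$ from $q_n$ tends to zero. By \ref{P3}, for small $r>0$, the shell $\{y\in[0,\bar q]:r\leq|y-q|\leq2r\}$ contains no fixed point of $T_z$. Hence $|T_{z_n'}y-y|$ is bounded away from zero on the shell for large $n$. The iterates can then neither enter the shell nor jump over it, so they stay within distance $r$ of $q$.
\end{proof}

As $z'\to z$, the lemma shows that the last term in \eqref{eq:two_step} is $o(|z'-z|)$. This is the lower bound in \eqref{eq:expansion}. For the upper bound, let $z_n\to z$ and pass to a subsequence along which maximizers $q_n$ at $z_n$ converge to a maximizer $q$ at $z$. Applying \eqref{eq:two_step} to the pair $(z_n,z)$ and using the lemma again gives
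\begin{align*}
    g(z)\geq g(z_n)+\la\hat p,z-z_n\ra+o(|z-z_n|).
\end{align*}
This proves \eqref{eq:expansion}.

\subsubsection{Analysis of ordered points}

We call $z\in Q$ \textit{ordered} if $\M(z)$ is a chain.

\begin{Lemma}\label{l:open}
The set of ordered points is open in $Q$.
\end{Lemma}

\begin{proof}
Suppose that $z=(t,x)$ is ordered, that $z_n\to z$, and that $q_n,q_n'$ are incomparable maximizers at $z_n$. We may assume that they converge to maximizers $q,q'$ at $z$. If $q\neq q'$, then $p\ll p'$ or $p'\ll p$, and $p_n,p_n'$ are comparable for large $n$. Hence $q=q'$.

Let $y$ be a limit point of $(q_n-q_n')/|q_n-q_n'|$. Subtracting the two fixed point equations gives
\begin{align*}
    My=y,\qquad M=t\nabla^2\sH(p)\nabla^2\psi(q).
\end{align*}
Thus $t>0$, and $M$ maps $\C\setminus\{0\}$ into $\itr\C$. By incomparability, neither $y$ nor $-y$ lies in $\itr\C$. Since $My=y$, neither lies in $\C$.

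Brouwer's theorem on a base of $\C$ gives $w\in\itr\C$ and $\rho>0$ with $Mw=\rho w$. Suppose that $\rho>1$. For small $s>0$, the point $q_s=q+sw$ lies in $[0,\bar q]$, and
\begin{align*}
    T_zq_s-q_s=s(\rho-1)w+o(s)\in\itr\C.
\end{align*}
It follows that $\frac{d}{ds}j_z(q_s)=\la\nabla^2\psi(q_s)w,T_zq_s-q_s\ra>0$. Hence $j_z(q_s)>g(z)$, which contradicts \eqref{eq:gain}.

Therefore $\rho\leq1$. Choose $\lambda>0$ such that $w+\lambda y$ lies on the boundary of $\C$. This vector is nonzero because $-y\notin\C$. But then
\begin{align*}
    w+\lambda y=M(w+\lambda y)+(1-\rho)w\in\itr\C,
\end{align*}
a contradiction.
\end{proof}

\begin{Lemma}\label{l:increments}
Let $\ba\in\R_+\times\itr\C$ and $\bb\in\R_+\times\C$. If the parallelogram $z+[0,1]\ba+[0,1]\bb$ consists of ordered points of $Q$, then
\begin{align*}
    g(z+\ba+\bb)-g(z+\ba)-g(z+\bb)+g(z)\geq0.
\end{align*}
\end{Lemma}

\begin{proof}
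Let $y$ be an ordered point. We claim that, for small $s>0$, every element of $\M(y+s\ba)$ lies above all of $\M(y)$.

It suffices to consider $s_n\downarrow0$ and maximizers $q_n$ at $y+s_n\ba$ that converge to a maximizer $q$ at $y$. Using \eqref{eq:subgradient} in both directions, we get $\la\hat p_n-\hat p',\ba\ra\geq0$ for every $p'\in\M(y)$. The same then holds for the limit $p$. Since $p'\mapsto\la\hat p',\ba\ra$ is strictly increasing along chains, $p$ is the largest element of $\M(y)$. By Lemma~\ref{l:stay} and \ref{P3}, we have $q=T_y^\infty q_n\preceq q_n$ for large $n$. Thus $p\preceq p_n$, which proves the claim. In the same way, $\M(y-s\ba)$ lies below $\M(y)$ for small $s>0$ such that $y-s\ba\in Q$.

Fix $r\in[0,1]$, and let $h(s)$ be the maximum of $\la\hat p,\bb\ra$ over $p\in\M(z+r\bb+s\ba)$. By the claim, at every $s\in[0,1]$, the value $h(s)$ is at most the nearby values to its right and at least those to its left. Hence $h(1)\geq h(0)$. By \eqref{eq:expansion}, the difference $h(1)-h(0)$ is the right derivative of $r\mapsto g(z+\ba+r\bb)-g(z+r\bb)$. Integrating in $r$ completes the proof.
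\end{proof}

\subsubsection{Analysis of the blow-up}

\begin{Lemma}\label{l:core}
Let $\M\subset[0,\bar p]$ be finite and nonempty, and set $\ell_p(\xi)=\la p,\xi\ra-\sH(p)$. If $v=\max_{p\in\M}\ell_p$ is order-convex on $\Omega$, then $\M$ is a chain.
\end{Lemma}

\begin{proof}
For $p\in\M$, consider the open cell
\begin{align*}
    V_p=\{\xi\in\Omega:\ \ell_p(\xi)>\ell_{p'}(\xi),\ \forall p'\in\M\setminus\{p\}\}.
\end{align*}
The union of the cells is dense in $\Omega$. Let $\A=\{p\in\M:V_p\neq\emptyset\}$. Applying \eqref{eq:order_convex} to $v$ with $b$ small shows that
\begin{align}\label{eq:cells}
    \xi\in V_p,\quad\xi'\in V_{p'},\quad\xi\preceq\xi'\qquad\Longrightarrow\qquad p\preceq p'.
\end{align}

\smallskip

\textit{Step 1. If $U\subset\Omega$ is open and connected, then the comparability graph on $\{p:V_p\cap U\neq\emptyset\}$ is connected.}

Let $Z$ be the set of points lying on two distinct hyperplanes of the form $\{\ell_p=\ell_{p'}\}$. It is a finite union of affine subspaces of codimension two, so $U\setminus Z$ is connected. A small ball around a point of $U\setminus Z$ meets at most one of the hyperplanes, and hence at most two cells. If it meets two, we can cross the hyperplane in a direction belonging to $\itr\C$, and \eqref{eq:cells} shows that their indices are comparable. A splitting of the graph would therefore disconnect $U\setminus Z$.

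\smallskip

\textit{Step 2. We have $\nabla\sH(p)\in V_p$ for every $p\in\A$.}

Let $W$ be the set of $\xi\in\Omega$ such that $\ell_p(\xi)>\ell_{p'}(\xi)$ for all $p'\in\M\setminus\{p\}$ comparable with $p$. It is open and convex, and contains $V_p$. It contains $\nabla\sH(p)$, by the strict convexity of $\sH$ between comparable points. By definition, $W$ meets no other cell whose index is comparable with $p$. By Step~1, it meets no other cell at all. Thus $v=\ell_p$ on the open set $W$, which forces $W=V_p$.

\smallskip

\textit{Step 3. The set $\A$ is a chain.}

Some cell contains a point above $\nabla\sH(\bar p)$, and some cell contains a point below $\nabla\sH(0)$. By Step~2 and \eqref{eq:cells}, the set $\A$ has a largest and a smallest element.

Suppose that $\A$ is not a chain. Choose $p_-\preceq p_+$ in $\A$ such that $\A\cap[p_-,p_+]$ is not a chain and has as few elements as possible. Let
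\begin{align*}
    \cO=(\A\cap[p_-,p_+])\setminus\{p_-,p_+\}.
\end{align*}
For $p\in\cO$, the sets $\A\cap[p_-,p]$ and $\A\cap[p,p_+]$ are chains, and so is their union. Hence comparability is a transitive relation on $\cO$.

For $p\in\cO$, define the open convex subset of $\Omega$
\begin{align*}
    U_p=\big\{\xi:\ \nabla\sH(p_-)\ll\xi\ll\nabla\sH(p_+),\quad\ell_p(\xi)>\max\{\ell_{p_-}(\xi),\ell_{p_+}(\xi)\}\big\}.
\end{align*}
It contains $\nabla\sH(p)$, so it meets $V_p$. We claim that all these sets contain the point
\begin{align}\label{eq:AS}
    \xi_*=\int_0^1\nabla\sH\big(p_-+s(p_+-p_-)\big)\,ds.
\end{align}
Indeed, $\nabla\sH(p_-)\ll\xi_*\ll\nabla\sH(p_+)$ and $\ell_{p_-}(\xi_*)=\ell_{p_+}(\xi_*)$. Moreover, by \ref{P2},
\begin{align*}
    \sH(p)-\sH(p_-)=\int_0^1\big\la\nabla\sH\big(p_-+s(p-p_-)\big),p-p_-\big\ra\,ds<\la\xi_*,p-p_-\ra,
\end{align*}
which says that $\ell_p(\xi_*)>\ell_{p_-}(\xi_*)$.

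Consequently, $U=\bigcup_{p\in\cO}U_p$ is connected. By Step~2 and \eqref{eq:cells}, the index of a cell meeting $U$ lies in $[p_-,p_+]$. It is neither $p_-$ nor $p_+$, by the definition of $U_p$. So these indices form exactly the set $\cO$. By Step~1 and transitivity, $\cO$ is a chain. This contradicts the choice of $p_\pm$.

\smallskip

\textit{Step 4. We have $\M=\A$.}

Let $p'\in\M$. We have $\ell_{p'}\leq\max_{p\in\A}\ell_p$ on $[0,\bar\xi]$. The minimax theorem gives a probability vector $\lambda$ on $\A$ such that the affine function $D=\ell_{p'}-\sum_p\lambda_p\ell_p$ is nonpositive on $[0,\bar\xi]$. Let $\pi=\sum_p\lambda_pp$, and let $\xi\in\Omega$ be the average of $\nabla\sH$ over the segment from $\pi$ to $p'$. Then
\begin{align*}
    0\geq D(\xi)=\sum_p\lambda_p\sH(p)-\sH(\pi).
\end{align*}
By Step~3 and Lemma~\ref{l:jensen}, the vector $\lambda$ is a point mass, so $\pi\in\A$ and $D(\xi)=0$. Thus $D$ has an interior maximum, and its slope $p'-\pi$ vanishes.
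\end{proof}

\subsubsection{Conclusion}

Suppose that $(t_1,x_1)\in Q$ is not ordered. The set
\begin{align*}
    Q_1=\{(t,x)\in\R_+\times\C:\ x+t\bar\xi\preceq x_1+t_1\bar\xi\}
\end{align*}
is a compact subset of $Q$. By Lemma~\ref{l:open}, among its points that are not ordered, there is one $(t_0,x_0)$ with the smallest time. We have $t_0>0$, because the fixed point is unique at time zero.

For $0<s<t_0$ and $\xi\in\Omega$, the point $(t_0-s,x_0+s\xi)$ lies in $Q_1$, and is therefore ordered. By Lemma~\ref{l:increments} and continuity, the function
\begin{align*}
    \xi\mapsto s^{-1}\big(g(t_0-s,x_0+s\xi)-g(t_0,x_0)\big)
\end{align*}
is order-convex on $\Omega$. By \eqref{eq:expansion}, it converges to $\max_{p\in\M(t_0,x_0)}\ell_p$ as $s\to0$. Lemma~\ref{l:core} then shows that $(t_0,x_0)$ is ordered, a contradiction.

Hence every point of $Q$ is ordered. By Lemma~\ref{l:increments} and continuity, $g$ is order-convex on $Q$.\qed

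\section{Proofs of Theorems~\ref{th:main} and~\ref{th:weak}}\label{s:proof}

We work under the assumptions of Theorem~\ref{th:main} and fix a regularization $\bH$. Let $w_p(t,x)$ denote the infimum in \eqref{eq:main}, so that $f=\sup_pw_p$. We first show that each finite $w_p$ is a subsolution. We then construct a solution that equals some $w_p$ at every point.

Set $\cH_k=\sP_k\cH$ and $\C_k=\C\cap\cH_k=\sP_k\C$. We may assume that $\cH_k\neq\{0\}$. The cone $\C_k$ is closed, is pointed and spans $\cH_k$. Its dual in $\cH_k$ is $\C_k^\vee=\C^\vee\cap\cH_k=\sP_k\C^\vee$.

Let $\rho_k$ be a smooth probability density on $\cH_k$ with compact support in $\{y\in\itr\C_k:|y|<1\}$. For continuous $u:\C\to\R$, set
\begin{align}\label{eq:mollify}
    u^{k,\eps}(x)=\int_{\cH_k}u(\sP_kx+\eps y)\rho_k(y)\,dy.
\end{align}
This function is smooth near $\C$, and the operation preserves $\U(\C)$. If $u$ has slopes in $K$, then $\nabla u^{k,\eps}$ takes values in $\sP_kK$, and
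\begin{align}\label{eq:mollify_error}
    |u^{k,\eps}(x)-u(x)|\leq|x|\max_{p\in K}|p-\sP_kp|+\eps\max_{p\in K}|p|.
\end{align}
The first maximum tends to zero as $k\to\infty$, because $K$ is compact.

\subsection{A family of subsolutions}

\begin{Lemma}\label{l:sub}
For every $p\in\C^\vee$, either $w_p\equiv-\infty$, or $w_p$ is a Lipschitz subsolution with $w_p(0,\cdot)\leq\psi$.
\end{Lemma}

\begin{proof}
Set $\xi=\nabla\sH(p)\in\C$ and
\begin{align*}
    \psi_p(y)=\inf_{a\in\C}\{\psi(y+a)-\la p,a\ra\}=-\big(\psi(y+\cdot)\big)^*(p).
\end{align*}
Then $\psi_p\leq\psi$, and
\begin{align}\label{eq:w_p}
    w_p(t,x)=\psi_p(x+t\xi)+t\big(\sH(p)-\la p,\xi\ra\big).
\end{align}
Unless $\psi_p\equiv-\infty$, it is finite and has slopes in $K$. Moreover, $\psi_p(y)-\la p,y\ra$ is an infimum of a fixed function over $y+\C$, so it is nondecreasing in $y$.

Let $w^k$ be given by \eqref{eq:w_p} with $\psi_p^{k,1/k}$ in place of $\psi_p$. At each point, $\pi=\nabla w^k$ satisfies
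\begin{align*}
    \pi\in\sP_kK,\qquad\pi\succeq\sP_kp,\qquad\partial_tw^k=\sH(p)+\la\xi,\pi-p\ra.
\end{align*}
As $k\to\infty$, every sequence of such slopes has a limit point $\pi\in K$ with $\pi\succeq p$. At this limit point, \eqref{eq:tangent} gives $\sH(p)+\la\xi,\pi-p\ra\leq\sH(\pi)=\bH(\pi)$. Hence $\partial_tw^k\leq\bH(\nabla w^k)+\eps_k$ with $\eps_k\to0$. We conclude by \eqref{eq:mollify_error} and Lemma~\ref{l:visc}.
\end{proof}

\subsection{Approximation of the data}

Let $K_k$ be the set of points of $\C_k^\vee$ within distance $1/k$ of $\sP_kK$. It is compact and convex, and
\begin{align}\label{eq:compact}
    \text{every sequence $p_k\in K_k$ is relatively compact, with limit points in $K$.}
\end{align}
In $\cH_k$, choose $\bar p_k$ such that $p\ll\bar p_k$ for all $p\in K_k$. Next, choose $\bar\xi_k\gg\sP_k\nabla\sH(\bar p_k)$. Lastly, choose $\bar q_k$ such that $x+t\bar\xi_k\ll\bar q_k$ whenever $0\leq t\leq k$ and $|x|\leq k$.

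\begin{Lemma}\label{l:approx}
There are polynomials $\psi_k,\sH_k$ on $\cH_k$ that satisfy \ref{P1}--\ref{P3} for $\C_k$, $\bar p_k$, $\bar\xi_k$, $\bar q_k$, and such that
\begin{align*}
    |\psi_k-\psi|\leq1/k,\quad\nabla\psi_k\in K_k&\qquad\text{on }[0,\bar q_k],\\
    |\sH_k-\sH|+|\nabla\sH_k-\sP_k\nabla\sH|\leq1/k&\qquad\text{on }[0,\bar p_k].
\end{align*}
If $\psi$ is $C^1$, we can also require $|\nabla\psi_k-\sP_k\nabla\psi|\leq1/k$ on $[0,\bar q_k]$.
\end{Lemma}

\begin{proof}
Fix $e\in\itr\C_k$ and $e'\in\itr\C_k^\vee$. Consider
\begin{align*}
    \psi^{k,\eps}+\eps\exp\la e',\cdot\ra\qquad\text{and}\qquad\sH^{k,\eps}+\eps\exp\la e,\cdot\ra,
\end{align*}
where $\sH^{k,\eps}$ is defined as in \eqref{eq:mollify} with the dual cone. The exponential terms ensure \ref{P2} and place the gradients in the interiors of the cones. For small $\eps$, these functions satisfy \ref{P1} and the stated bounds, with a positive margin. All these properties persist under small $C^2$ perturbations on the two compact intervals. We can therefore replace the functions by polynomials.

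Let $m\geq3$ exceed both degrees. In orthonormal coordinates, add $\delta\sum_iq_i^m$ to the first polynomial and $\delta\sum_ip_i^m$ to the second, with $\delta>0$ small. This defines $\psi_k$ and $\sH_k$. For $t>0$, the equations
\begin{align*}
    \nabla\psi_k(q)=p,\qquad x+t\nabla\sH_k(p)=q
\end{align*}
express each $q_i^{m-1}$ and each $p_i^{m-1}$ as a polynomial of lower total degree. The quotient of $\R[p,q]$ by these equations is thus finite-dimensional, so they have finitely many solutions. For $t=0$, the solution is unique. This gives \ref{P3}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $g_k$ and $\M_k$ be given by Proposition~\ref{prop:chain} for the data of Lemma~\ref{l:approx}. For $(t,x)\in\R_+\times\C$ with $t,|x|\leq k$, set $u_k(t,x)=g_k(t,\sP_kx)$. By \eqref{eq:compact},
\begin{align*}
    \eps_k=\max_{K_k}|\sH_k-\bH|\to0.
\end{align*}

\textit{Step 1. The function $u_k$ is an $\eps_k$-subsolution and an $\eps_k$-supersolution.}

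Let $0<t<k$ and $|x|<k$, and write $\M=\M_k(t,\sP_kx)\subset K_k$. By \eqref{eq:expansion}, the derivative of $u_k$ at $(t,x)$ in a direction $(\tau,a)\in\R\times\C$ is
\begin{align}\label{eq:directional}
    \max_{p\in\M}\{\tau\sH_k(p)+\la p,a\ra\}.
\end{align}
If $u_k-\phi$ has a local maximum at $(t,x)$, it follows that $\partial_t\phi=\sH_k(p)$ and $p\preceq\nabla\phi$ for every $p\in\M$. Hence $\partial_t\phi\leq\bH(\nabla\phi)+\eps_k$.

If $u_k-\phi$ has a local minimum at $(t,x)$, then \eqref{eq:directional} is at least $\tau\partial_t\phi+\la\nabla\phi,a\ra$ for all $(\tau,a)\in\R\times\C$. By the separation theorem, the convex hull of $\{(\sH_k(p),p):p\in\M\}$ meets $\{\partial_t\phi\}\times(\nabla\phi+\C^\vee)$. So there is a probability vector $\lambda$ on $\M$ with
\begin{align*}
    \partial_t\phi=\sum_p\lambda_p\sH_k(p),\qquad\pi=\sum_p\lambda_pp\succeq\nabla\phi.
\end{align*}
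Since $\M$ is a chain, Lemma~\ref{l:jensen} gives $\partial_t\phi\geq\sH_k(\pi)\geq\bH(\nabla\phi)-\eps_k$.

\smallskip

\textit{Step 2. Passage to the limit.}

By \eqref{eq:expansion}, the functions $u_k$ are uniformly Lipschitz in $t$, and
\begin{align}\label{eq:slopes_k}
    u_k(t,y)-u_k(t,x)\leq\max_{p\in K_k}\la p,y-x\ra.
\end{align}
The set $K'=K\cup\bigcup_kK_k$ is compact. Hence bounded subsets of $\cH$ are totally bounded for the seminorm $x\mapsto\max_{p\in K'}|\la p,x\ra|$. Also, $u_k(0,x)=\psi_k(\sP_kx)\to\psi(x)$. By the Arzel\`a--Ascoli theorem, a subsequence of $u_k$ converges uniformly on bounded sets to a Lipschitz function $u$ with $u(0,\cdot)=\psi$.

The function $u$ is order-convex on $\R_+\times\C$, since $g_k$ is order-convex and $\sP_k$ preserves $\C$. Each $u(t,\cdot)$ has slopes in $K$, by \eqref{eq:compact} and \eqref{eq:slopes_k}. By Step~1 and Lemma~\ref{l:visc}, $u$ is the unique viscosity solution. By Lemma~\ref{l:sub} and comparison, $f\leq u$.

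\smallskip

\textit{Step 3. Identification of the limit.}

Fix $(t,x)$. Let $q_k$ be a maximizer at $(t,\sP_kx)$, and set $p_k=\nabla\psi_k(q_k)$. Along a further subsequence, $p_k\to p\in K$. Then
\begin{align*}
    q_k=\sP_kx+t\nabla\sH_k(p_k)\to q=x+t\nabla\sH(p),
\end{align*}
and $u(t,x)=J_{t,x}(p,q)$.

Let $a\in\C$. For large $k$, the point $q_k+\sP_ka$ lies in $[0,\bar q_k]$, so \ref{P2} gives $\psi_k(q_k+\sP_ka)\geq\psi_k(q_k)+\la p_k,a\ra$. In the limit, $\psi(q+a)\geq\psi(q)+\la p,a\ra$. This means that the infimum defining $w_p(t,x)$ is attained at $q$. Therefore $u(t,x)=w_p(t,x)\leq f(t,x)$. We conclude that $u=f$, which proves parts (1) and (2).

If $\psi$ is $C^1$, then $p=\nabla\psi(q)$ by Lemma~\ref{l:approx}, so $f(t,x)$ is a critical value. For any critical point $(p',q')$, inequality \eqref{eq:tangent} gives $J_{t,x}(p',q')=w_{p'}(t,x)\leq f(t,x)$. This proves part (3).\qed

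\subsection{Proof of Theorem~\ref{th:weak}}

By Theorem~\ref{th:main} and Rademacher's theorem, $f$ has the stated properties. Let $u$ be any function with these properties, and let $L$ be its Lipschitz constant. Take $K=\{p\in\C^\vee:|p|\leq L\}$. It suffices to show that $u$ is a viscosity solution.

\smallskip

Let $u-\phi$ have a local maximum at $(t,x)$, and set $\pi=\nabla\phi(t,x)$. Let $p$ be a limit of $\nabla u$ along interior points of differentiability tending to $(t,x)$. For $a\in\C$ and $s>0$, convexity in the direction $a$ gives
\begin{align*}
    s\la p,a\ra\leq u(t,x+sa)-u(t,x)\leq s\la\pi,a\ra+o(s).
\end{align*}
Thus $p\preceq\pi$. For every $\eta>0$, we therefore have $\partial_tu=\bH(\nabla u)\leq\bH(\pi)+\eta$ almost everywhere near $(t,x)$. By continuity of $u$, for small $s>0$,
\begin{align*}
    \phi(t,x)-\phi(t-s,x)\leq u(t,x)-u(t-s,x)\leq s(\bH(\pi)+\eta).
\end{align*}
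Hence $u$ is a subsolution.

\smallskip

For the other inequality, fix $e\in\itr\C$ and average in this one direction:
\begin{align*}
    u_\eps(t,x)=\int_0^1u(t,x+\eps se)\,ds.
\end{align*}
The gradients of $u$ along each such segment form a chain. By approximation with finitely supported measures, Lemma~\ref{l:jensen} applies to their average. Fubini's theorem then gives
\begin{align}\label{eq:averaged}
    \partial_tu_\eps\geq\sH(\nabla u_\eps)\quad\text{almost everywhere}.
\end{align}
For fixed $t$ and $a,b\in[0,e]$, order-convexity gives, in the sense of distributions,
\begin{align*}
    0\leq\partial_a\partial_bu_\eps\leq\partial_e\partial_eu_\eps\leq2L|e|/\eps.
\end{align*}
The last bound holds because $\eps\,\partial_eu_\eps(t,x)=u(t,x+\eps e)-u(t,x)$. Since $[0,e]$ spans $\cH$, the spatial Hessian of $u_\eps$ is bounded, uniformly in $t$. Each $\partial_au_\eps$ is thus a uniform limit of Lipschitz difference quotients, and $\nabla u_\eps$ is uniformly continuous in $(t,x)$.

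We now mollify $u_\eps$ as in \eqref{eq:mollify}, using the cone $\R_+\times\C$. By \eqref{eq:averaged} and this uniform continuity, we obtain classical supersolutions up to errors that tend to zero. By Lemma~\ref{l:visc}, $u_\eps$ is a supersolution, and so is its uniform limit $u$.\qed

\subsection{Proof of Corollary~\ref{cor:limit}}

Let $u$ be a locally uniform limit of a subsequence of $F_N$. At an interior point where $u$ and all the $F_N$ are differentiable, convexity in each direction of $\C$ gives $\nabla F_N\to\nabla u$ along this subsequence. By dominated convergence, $\partial_tu=\sH(\nabla u)$ in the sense of distributions, and hence almost everywhere. Theorem~\ref{th:weak} identifies $u$, and the Arzel\`a--Ascoli theorem gives the convergence of the whole sequence.\qed

\section{Examples}\label{s:examples}

\subsection{The nonnegative orthant}

Let $\C=\R_+^2$ and
\begin{align}\label{eq:example}
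    \sH(p)=p_1p_2,\qquad\psi(x)=x_1+x_2+(1-x_1)_+(1-x_2)_+.
\end{align}
Both functions are nondecreasing and order-convex, and neither is convex or concave. Thus \eqref{eq:main} holds, while \eqref{eq:hopf} fails already at time zero.

The assumption on $\psi$ cannot be dropped. For $\C=\R_+$, $\sH(p)=p^2$ and $\psi(x)=\min\{x,1\}$, the infimum in \eqref{eq:main} is finite only at $p=0$. The formula then returns $\psi(x)$ at all times, which is not a solution.

\smallskip

Inference provides many order-convex functions. Let $X$ be a random variable taking finitely many values, and fix $d$ channels with finite outputs. For $x\in\R_+^d$, let $Y_x$ consist of conditionally independent observations of $X$, with an independent Poisson number of mean $x_i$ made through channel $i$. Let $h(x)$ be the conditional entropy of $X$ given $Y_x$. Splitting $Y_{x+a+b}$ into three conditionally independent batches, we get
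\begin{align*}
    h(x+a+b)-h(x+a)-h(x+b)+h(x)=I(Y_a;Y_b\,|\,Y_x)\geq0.
\end{align*}
The batch $Y_a$ is empty with probability at least $1-\sum_ia_i$, so $0\leq h(x)-h(x+a)\leq h(0)\sum_ia_i$. Hence $h(x)+h(0)\sum_ix_i$ is Lipschitz and belongs to $\U(\R_+^d)$, whatever the channels. Convexity, in contrast, can fail \cite{kireeva-mourrat}.

\subsection{Positive semidefinite matrices}

Let $\C=\C^\vee$ be the cone of positive semidefinite $n\times n$ matrices. The nonlinearities of the tensor models in \cite{CX-tensor} are $\sH(p)=\la S,p^{\otimes m}\ra$ with $S$ positive semidefinite. Their first and second derivatives in directions of $\C$ are sums of pairings of $S$ with tensor products of positive semidefinite matrices. They are therefore nonnegative, and $\sH\in\U(\C^\vee)$ for every $S$ and $m$.

\subsection{Infinite-dimensional cones}

Let $\C_0$ be a finite-dimensional cone as in Section~\ref{s:def}. The cone $L^2([0,1];\C_0)$ is admissible, with $\sP_k$ the averaging over dyadic intervals. The same projections work for its subcone of nondecreasing paths, which for matrices is the cone used in \cite{CX-spin}. Compressions to the first $k$ basis vectors work for the positive Hilbert--Schmidt operators on $l^2$. Truncations work for the circular cone of \cite{CX-FM}.

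For an example of data, take $\C=L^2([0,1];\R_+^2)$ and $\sH(p)=\int_0^1p_1p_2$. Let $A$ be an integral operator with a nonnegative square-integrable kernel, and let $\psi_0$ be the initial condition in \eqref{eq:example}. Then $\psi(x)=\int_0^1\psi_0((Ax)(s))\,ds$ belongs to $\U(\C)$. It has slopes in a compact set because $A$ is compact, so Theorem~\ref{th:main} applies. We do not claim that the data arising from spin glasses satisfy our assumptions.

\end{document}
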